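# Sharp Limits on the Sensor Offset in Bio-Inspired 3D Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3D source seeking algorithm of Abdelgalil, Eldesoukey and Taha is semi-globally practically stable when its sensor offset $r$ and roll rate $\omega$ satisfy $r=\omega^{-1/2}$. We show that this conclusion holds for all fields with a single nondegenerate peak if and only if $\liminf\omega r^2>0$ and $\omega r^4\to0$. Beyond the upper limit the vehicle can move away from the source forever. We construct a smooth single-peak field in which an open set of trajectories escapes to infinity whenever $r$ is small and $\omega r^4$ is large, and we compute the escape speed. If the ratio of dither frequency to roll rate is changed from $2$ to a non-integer rational number greater than $1$, the upper limit relaxes to $r\to0$. A small fixed offset then gives, at high frequency, exponential convergence to an error $O(r^2)$. On strongly concave fields with bounded second and third derivatives, no controller that must work from every initial state achieves a better order.

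## I. Introduction

High-frequency averaging is a standard route to the stability of extremum seeking loops [3]–[6]. When a loop contains a second small parameter, one often ties it to the frequency and studies a single distinguished limit. This gives a theorem along one curve in the parameter plane, and leaves open whether the loop works off that curve.

Abdelgalil, Eldesoukey and Taha [1] use such a limit for a vehicle modelled on a sperm cell. The vehicle rolls at rate $\omega$, dithers along its roll axis at frequency $2\omega$, and carries one sensor at distance $r$ from that axis. A band-pass filter converts the measurement into a yaw rate. They prove semi-global practical stability for
$$r=\omega^{-1/2},\tag{1}$$
and they acknowledge that this coupling may look artificial. It matters in practice, because $r$ is a physical dimension of the vehicle.

Off-center sensors also appear in the 3D schemes [7], [8], which use different feedback laws. The companion algorithm [2] has a collocated sensor. The singularly perturbed Lie bracket approximation [5] does not capture the stability of the present loop [1, Remark 4]. To our knowledge, (1) is the only offset law for which its stability has been proved, and no necessary condition is known.

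Here we find all offset laws for which the stability result of [1] is true. Among the power laws $r=\omega^{-\ell}$, they are exactly those with $1/4<\ell\le1/2$. For larger offsets the dither can lock to the second harmonic that the rolling sensor picks up. In a field with twisted level sets, this lock turns the vehicle into a screw, and a small lag in its roll drives it down the gradient. We also show that detuning the dither removes the obstruction, and we determine the best order of accuracy for a fixed offset.

Several ingredients are classical: phase locking [9], the coning drift of a wobbling body [10], the use of a cross term to make a Lyapunov function strict [11], and the choice of nonresonant dither frequencies. Wang and Sitaldin [12] show that sensing at a fixed radius limits gradient estimation. Our $r^2$ lower bound is a closed-loop statement of the same kind, proved by a standard two-point argument. The contributions are the exact range of offsets, the stable escape, and the upper bound that matches $r^2$.

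## II. The Admissible Sensor Offsets

Let $p\in\mathbb R^3$ be the position, $R\in\mathrm{SO}(3)$ the attitude and $c$ the signal strength field. The vehicle and its measurement are
$$\dot p=vRe_1,\qquad \dot R=R(\Omega_\parallel\hat e_1+\Omega_\perp\hat e_3),\qquad s=c(p+rRe_2),\tag{2}$$
where $\hat a\,b=a\times b$. For a rational number $m>1$, consider the control law
$$v=2\sqrt\omega\cos(m\omega t-s),\quad \Omega_\parallel=\omega,\quad\Omega_\perp=\sqrt\omega\,\mathbf Cy,\quad\dot y=\omega(\mathbf Ay+\mathbf Bs),\tag{3}$$
$$\mathbf A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}-1&1\end{bmatrix}.$$
The algorithm of [1] is the case $m=2$.

Put $\varepsilon=\omega^{-1/2}$, $\tau=\omega t$, $R=[q,u,w]$, $z=\mathbf Cy$ and $\phi=m\tau-s$. With a prime denoting $d/d\tau$, the loop is
$$p'=2\varepsilon\cos\phi\;q,\quad q'=\varepsilon zu,\quad u'=w-\varepsilon zq,\quad w'=-u,\quad y'=\mathbf Ay+\mathbf Bs.\tag{4}$$
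All solutions exist for all forward time. The vector $\mathbf 1=(1,1)^\top$ satisfies $\mathbf A\mathbf 1+\mathbf B=0$ and $\mathbf C\mathbf 1=0$. The gain from $s$ to $z$ at frequency $l$ is $G_l=il/(1+il)^2$, so
$$G_0=0,\qquad G_1=\frac12,\qquad G_3=\frac{9-12i}{50},\qquad |G_m|=\frac m{1+m^2}.\tag{5}$$

**Assumption 2.1.** The field $c$ is of class $C^3$, and also of class $C^m$ if $m$ is an integer. It tends to $-\infty$ as $|p|\to\infty$. It has exactly one critical point $p^*$, and $\nabla^2c(p^*)$ is negative definite.

*Remark 1.* In place of nondegeneracy, [1] assumes that
$$V(p):=c(p^*)-c(p)\le\kappa|\nabla c(p)|^2\quad\text{for all }p.\tag{6}$$
This is stronger. Along the gradient flow, (6) gives $\frac d{dt}\sqrt V\le-|\dot p|/(2\sqrt\kappa)$. Hence $|p-p^*|^2\le4\kappa V(p)$, and the maximum is nondegenerate.

We call the loop *practically stable* if it has the stability property established in [1], which is recalled in Appendix A.

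**Theorem 2.1.** *Let $m>1$ be rational, and let $r=r(\omega)>0$ be any function. The following are equivalent.*

1. *The loop (2)–(3) is practically stable for every field satisfying Assumption 2.1.*
2. *It is practically stable for every $C^\infty$ field satisfying Assumption 2.1 and (6) for some $\kappa$.*
3. *As $\omega\to\infty$,*
$$\text{(a) }\liminf\omega r^2>0,\qquad\text{(b) }r\to0,\qquad\text{(c) }\omega r^{2m}\to0\ \text{ if $m$ is an integer}.\tag{7}$$

*Remark 2.* Our proof that (a) is necessary uses the requirement in [1] that the settling time be independent of $\omega$. If (7) holds and $\omega r^2\to\infty$, Proposition B.1 with $\lambda=1/m$ gives more than practical stability. The error then decays exponentially, at a rate independent of $\omega$, to a level that tends to zero.

The next theorem describes what can happen when (c) fails.

**Theorem 2.2.** *Let $m\ge2$ be an integer and let $0<\gamma<1$. There are a $C^\infty$ field satisfying Assumption 2.1, a bounded set $\mathcal B$ of states, and constants $r_0,K>0$ with the following properties. Let $0<r\le r_0$, $\omega r^{2m}\ge4\gamma^2$ and $t_0\in\mathbb R$.*

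1. *Some solution starting in $\mathcal B$ at time $t_0$ satisfies $p(t)=-U(t-t_0)e_1+O(1)$ for all $t\ge t_0$, where*
$$U=\frac{m^3\,(1+O(r))}{4(m^2-1)(m^2+1)^2(1-\gamma)}\Big(r^{2m}-\frac{4\gamma^2}{m^2\omega}\Big)>0.\tag{8}$$
2. *If $m=2$ and $\omega r^4\ge K$, the same holds for a nonempty open set of initial states.*

*Remark 3.* For the algorithm of [1], the speed is $\frac{2}{75(1-\gamma)}(r^4-\gamma^2/\omega)(1+O(r))$. With a small fixed offset, raising the frequency therefore does not stop the escape. The field decreases linearly along a ray, so it satisfies (6) only on bounded sets, as does the numerical example in [1]. By Theorem 2.1, the loop is practically stable in this same field under the law (1).

For fixed offsets, let $\mathcal F$ be the class of $C^3$ fields with $-2\,\mathrm{Id}\le\nabla^2c\le-\frac12\mathrm{Id}$ and $\|\nabla^3c\|\le1$. Write $e_p=|p-p^*|$ and $e_y=|y-c(p)\mathbf 1|$.

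**Theorem 2.3.**

1. *Let $m>1$ be rational and not an integer. For each $D$ there is $M$ such that, if $0<r\le1/M$, $\omega\ge r^{-6}$, $c\in\mathcal F$ and $e_p(t_0),e_y(t_0)\le D$, then the loop (2)–(3) satisfies*
$$e_p(t)\le M\big(e^{-(t-t_0)/M}+r^2\big)\qquad(t\ge t_0).$$
2. *There is $b_0>0$ such that the following holds for all small $r$. Close the loop (2) with any controller whose inputs $v,\Omega_\parallel,\Omega_\perp$ and state derivative are functions of $t$, $s$ and its own state, and whose closed-loop solutions are forward complete. Then $\limsup_{t\to\infty}e_p(t)\ge b_0r^2$ for some $c\in\mathcal F$, some initial time and some initial state of the vehicle and controller.*

Section III proves Theorem 2.2. Section IV proves the other two theorems, using an estimate from Appendix B.

## III. Escape in a Twisted Field

Fix an integer $m\ge2$ and $\gamma\in(0,1)$. Constants in this section depend only on $m$ and $\gamma$. Write $p=(x,\zeta)\in\mathbb R\times\mathbb C$. We first study the field
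$$c_\gamma(x,\zeta)=\gamma x+2|\zeta|^2+\operatorname{Re}(e^{-ix}\zeta^m),\tag{9}$$
and later embed a tube around its axis in a single-peak field.

The idea is as follows. If $\psi$ is the roll angle about the $x$ axis, the sensor sees a harmonic with phase $m\psi-x$. The dither has phase close to $m\tau-\gamma x$. When the two phases lock, $(1-\gamma)x$ follows $m(\psi-\tau)$. The same harmonic passes through the filter and makes the heading wobble. The wobble causes $\psi$ to lag behind $\tau$, so $x$ decreases.

We now reduce (4) exactly. Let $n=R^\top e_1$ and $n_0=(1-n_3^2)^{1/2}$. For $n$ near $e_1$, the attitude has coordinates $(n_2,n_3,\psi)$ given by
$$q=\Big(n_1,\,-e^{i\psi}\frac{n_2+in_1n_3}{n_0}\Big),\quad u=\Big(n_2,\,e^{i\psi}\frac{n_1-in_2n_3}{n_0}\Big),\quad w=(n_3,\,in_0e^{i\psi}).$$
Define
$$\alpha=m\psi-x,\qquad\beta=m\tau-\gamma x-\alpha,\qquad\sigma=e^{-i\psi}\zeta,\qquad\tilde y=y-\gamma x\mathbf 1.$$
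With $\sigma_s=\sigma+r(n_1-in_2n_3)/n_0$, we have
$$\tilde s:=s-\gamma x=\gamma rn_2+2|\sigma_s|^2+\operatorname{Re}\big(e^{i(\alpha-rn_2)}\sigma_s^m\big),$$
$$\phi=\alpha+\beta-\tilde s,\qquad z=\mathbf C\tilde y,\qquad x'=2\varepsilon n_1\cos\phi,\qquad\psi'=n_1/n_0^2.$$
In terms of these expressions, (4) becomes
$$\begin{aligned}
\alpha'&=m\psi'-x',&\beta'&=(1-\gamma)x'-m(\psi'-1),\\
n_2'&=n_3-\varepsilon zn_1,&n_3'&=-n_2,\\
\sigma'&=-i\psi'\sigma-2\varepsilon\cos\phi\,\frac{n_2+in_1n_3}{n_0},\quad&\tilde y'&=\mathbf A\tilde y+\mathbf B\tilde s-\gamma x'\mathbf 1.
\end{aligned}\tag{10}$$
Put $X=(n_2,n_3,\sigma,\tilde y)\in\mathbb R^6$. System (10) is autonomous in $(\alpha,\beta,X)$ and $2\pi$-periodic in $\alpha$ and $\beta$. It is analytic near $X=0$, $\varepsilon=r=0$. We also note that
$$\psi'-1=\tfrac12(n_3^2-n_2^2)+O(n_2^4+n_3^4).\tag{11}$$

**Proposition 3.1.** *If $r$ is small and $\omega r^{2m}\ge4\gamma^2$, then (10) has a periodic orbit on which $X=O(r^2)$. Over one period, $\alpha$ increases by $2\pi$ and $\beta$ returns to its initial value. The mean of $x'$ is $-\varepsilon^2U$, with $U$ as in (8).*

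*Proof.* Put $a=r^m$ and $\mu=2\gamma\varepsilon/(ma)$. The hypothesis says that $\mu\le1/m$. In particular $\varepsilon=O(a)=O(r^2)$.

*Step 1: reduction to one equation.* For now let $\varepsilon$ and $r$ be independent small parameters. Write the return map from $\alpha=0$ to $\alpha=2\pi$ as
$$(\beta,X)\mapsto\big(\beta+P_0(\beta,X),\,P(\beta,X)\big).$$
At $\varepsilon=r=0$, every point $(\beta,0)$ is fixed. There $\partial_XP$ consists of two planar rotations through $2\pi/m$ and the block $e^{2\pi\mathbf A/m}$. Since $m\ge2$, it has no eigenvalue $1$. The implicit function theorem gives a unique small solution $X(\beta,\varepsilon,r)$ of $P=X$, and this solution is analytic.

Consider the corresponding arc of (10), with $\tau$ measured from its start. Its duration is $T=2\pi/m+O(\varepsilon)$. Indeed, at $\varepsilon=0$ uniqueness shows that $n_2=n_3=\sigma=0$, that $\beta$ is constant, and that $\tilde y$ is the periodic response to $\tilde s=2r^2+a\cos m\tau$. It also follows that $z=O(\varepsilon+r^2)$ on the arc.

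The variables $(n_2,n_3)$ and $\sigma$ obey forced rotations at a rate close to $1$, and they take equal values at $0$ and $T$. Since $T$ stays away from $2\pi\mathbb Z$, variation of constants gives
$$n_2,n_3=O\big(\varepsilon(\varepsilon+r^2)\big),\qquad\sigma=O\big(\varepsilon^2(\varepsilon+r^2)\big).\tag{12}$$
The increment of $\beta$ along the arc vanishes at $\varepsilon=0$. It therefore equals $\varepsilon T\,\Phi(\beta,\varepsilon,r)$ with $\Phi$ analytic. Zeros of $\Phi$ give periodic orbits.

*Step 2: locking.* By (11) and (12), the term $\psi'-1$ does not contribute to $\Phi$ at $\varepsilon=0$. Thus
$$\Phi(\beta,0,r)=\frac{1-\gamma}{\pi}\int_0^{2\pi}\cos(\alpha+\beta-2r^2-a\cos\alpha)\,d\alpha=2(1-\gamma)J_1(a)\sin(\beta-2r^2),$$
where $J_1(a)=a/2+O(a^3)$ is the Bessel function.

At $r=0$, put $\vartheta=\alpha+\beta$. Then $\vartheta'=m-\gamma x'$, and (12) gives $x'=2\varepsilon\cos\vartheta+O(\varepsilon^3)$ and $\psi'-1=O(\varepsilon^4)$. Since $\Phi(\beta,0,0)=0$, the angle $\vartheta$ increases by $2\pi+O(\varepsilon^2)$. The increment of $x$ is therefore
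$$\int\frac{x'\,d\vartheta}{m-\gamma x'}=\frac{4\pi\gamma\varepsilon^2}{m^2}+O(\varepsilon^3).$$
Hence $\partial_\varepsilon\Phi(\beta,0,0)=2\gamma(1-\gamma)/m$.

Taylor's theorem gives $\Phi=\Phi(\beta,0,r)+\varepsilon\,\partial_\varepsilon\Phi(\beta,0,0)+O(\varepsilon^2+\varepsilon r)$ in the $C^1$ norm with respect to $\beta$. Under the hypothesis $\mu\le1/m$, this reads
$$\Phi=(1-\gamma)\,a\,\big(\sin\beta+\mu+O(r)\big).$$
So $\Phi$ has a zero $\beta_*$ with
$$\beta_*=\pi+\arcsin\mu+O(r),\qquad\partial_\beta\Phi(\beta_*)<0.\tag{13}$$

*Step 3: the drift.* On this periodic orbit let $\varpi=2\pi/T=m+O(\varepsilon)$ and $\bar x=\frac{2\varepsilon}m\sin(\varpi\tau+\beta_*)$. We have $\alpha=\varpi\tau+O(\varepsilon)$ and $\beta=\beta_*+O(\varepsilon)$. By (12),
$$\tilde s=2r^2+a\cos\varpi\tau+O(ar),\qquad x'=\bar x'+O(ar).$$
The matrix $\mathbf A$ is Hurwitz. So, up to $O(ar)$, the signal $z$ is the periodic filter response to $a\cos\varpi\tau+\gamma\bar x$. This sinusoid has amplitude
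$$a\sqrt{1+2\mu\sin\beta_*+\mu^2}=a\sqrt{1-\mu^2}+O(ar).$$
By (5), there is a phase $\vartheta_0$ such that
$$z=Z\cos(\varpi\tau+\vartheta_0)+O(ar),\qquad Z=\frac{ma\sqrt{1-\mu^2}}{1+m^2}.$$

Now $n_3''+n_3=\varepsilon zn_1$ and $n_2=-n_3'$. Solving this nonresonant periodic problem gives, up to $O(\varepsilon ar)$,
$$n_3=\frac{\varepsilon Z}{1-m^2}\cos(\varpi\tau+\vartheta_0),\qquad n_2=\frac{m\varepsilon Z}{1-m^2}\sin(\varpi\tau+\vartheta_0).$$
By (11), the mean of $\psi'-1$ is
$$-\frac{\varepsilon^2Z^2}{4(m^2-1)}\,(1+O(r)).$$
The mean of $\beta'$ is exactly zero. So the mean of $x'$ is $m/(1-\gamma)$ times this number, which proves (8). ∎

**Proposition 3.2.** *Let $m=2$. If $r$ is small enough and $\omega r^4$ is large enough, all eigenvalues of the linearized return map at this orbit have modulus less than $1$.*

*Proof.* Suppose the claim fails along a sequence with $r\to0$ and $\varepsilon/r^2\to0$. All $o(\cdot)$ terms refer to this sequence. By Step 1 above, one eigenvalue tends to $1$, two tend to $e^{-\pi}$, and four tend to $-1$.

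*Step 1: the eigenvalue near $1$.* This eigenvalue $\lambda_1$ is simple, hence real. It satisfies
$$\lambda_1-1=\partial_\beta P_0+\partial_XP_0\,(\lambda_1\mathrm{Id}-\partial_XP)^{-1}\partial_\beta P.$$
If $\lambda_1$ is replaced by $1$, the right side equals $\varepsilon T\,\partial_\beta\Phi(\beta_*)$. Its derivative in $\lambda_1$ is $o(1)$, because $\partial_\beta P\to0$. By (13), $\lambda_1<1$.

It remains to exclude an eigenvalue $-(1+\nu)$ with $\nu\to0$ and $|1+\nu|\ge1$.

*Step 2: the variational equations.* Represent the orbit by a solution of (4) with $\alpha=x=\psi=0$ at some instant, and measure $\tau$ from that instant. We call a vector *lateral* if it is orthogonal to $e_1$, and identify lateral vectors with elements of $\mathbb R^2$. Put $u_0=(\cos\tau,\sin\tau)$ and $H=\operatorname{diag}(6,2)$.

By (8), (11) and (12), the increment of $x$ over a period is $O(\varepsilon^2r^4)$. Both $T$ and the increment of $\psi$ equal $\pi+O(\varepsilon^2r^4)$. On $[0,T]$, (9), (12) and (13) give
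$$\begin{gathered}
(q,u,w)=(e_1,u_0,u_0')+O(\varepsilon r^2),\qquad x'=-2\varepsilon\cos2\tau+o(\varepsilon),\\
\nabla c_\gamma(p+ru)=(\gamma+r^2\sin2\tau)e_1+rHu_0+O(\varepsilon r).
\end{gathered}\tag{14}$$

Write a variation of the attitude as $\delta R=\hat\theta R$. The linearization of (4) is
$$\begin{aligned}
\delta p'&=2\varepsilon\cos\phi\;\theta\times q+2\varepsilon\sin\phi\;\delta s\,q,\quad&\theta'&=\varepsilon\,\delta z\,w,\\
\delta s&=\nabla c_\gamma(p+ru)\cdot(\delta p+r\,\theta\times u),&\delta y'&=\mathbf A\,\delta y+\mathbf B\,\delta s.
\end{aligned}\tag{15}$$
Take a nonzero Floquet solution of the linearization of (10) with multiplier $-(1+\nu)$, and express it in these variables. It may be complex, and products of vectors are extended bilinearly. Put $\delta p=(\delta x,\xi)$, $\theta_1=\theta\cdot e_1$ and $\eta=\theta\times e_1$.

Over one period, $\delta x$, $\theta_1$ and $\delta y$ are multiplied by $-(1+\nu)$. The lateral vectors $\xi,\eta$ are also rotated through the increment of $\psi$. With $\xi_0=\xi(0)$ and $\eta_0=\eta(0)$, this gives
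$$(\xi,\eta)(T)-(\xi_0,\eta_0)=\big(\nu+O(\varepsilon^2r^4)\big)(\xi_0,\eta_0),\tag{16}$$
where the $O$ term is a matrix.

Let $\|\cdot\|$ denote the supremum on $[0,T]$, and put $N=\|\xi\|+\|\eta\|$. The nearly antiperiodic boundary conditions bound $\delta x$ and $\theta_1$ by their derivatives, and bound $\delta y$ by $\delta s$. From (14) and (15),
$$\|\delta y\|\le C\|\delta s\|,\qquad\|\delta x\|+\|\theta_1\|\le C(\varepsilon\|\delta s\|+\varepsilon^2r^2N),$$
$$\|\delta s\|\le C(\|\delta x\|+r\|\theta_1\|+rN).$$
Therefore $\|\delta s\|\le CrN$. In particular $N\ne0$, and we normalize $N=1$. It follows that
$$\delta x,\theta_1=O(\varepsilon r),\qquad\xi=\xi_0+O(\varepsilon),\qquad\eta=\eta_0+O(\varepsilon r).$$
So $|\xi_0|+|\eta_0|\to1$, and (16) gives $\nu=O(\varepsilon)$.

*Step 3: the increments over a period.* Put $F=(\sin3\tau,-\cos3\tau)$, so that
$$\sin2\tau\;u_0=\tfrac12F+\tfrac12(\sin\tau,\cos\tau).$$
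Since $\theta\times u=-(\eta\cdot u_0)e_1+O(\varepsilon r)$, equations (14) and (15) yield
$$\delta s=r\,u_0\cdot b-\tfrac12r^3F\cdot\eta_0+O(\varepsilon r),\qquad b=H\xi_0-\gamma\eta_0+O(r^2),$$
where $b$ is a constant vector.

The periodic filter response to the first two terms is antiperiodic over time $\pi$. It therefore meets the boundary condition for $\delta y$ up to $O(\varepsilon r)$. Let $\mathbf J$ be the counterclockwise quarter turn, so that $F'=3\mathbf JF$. By (5),
$$\delta z=\frac r2\,u_0\cdot b-\frac{r^3}{100}\,(9F-12\mathbf JF)\cdot\eta_0+O(\varepsilon r).\tag{17}$$
In particular, $\delta s$ and $\delta z$ are $O(r|b|+r^3)$.

We have $\eta'=\varepsilon\,\delta z\,u_0+O(\varepsilon^2r^3)$. Integrating and using (16), we get
$$\nu\eta_0=\frac{\pi\varepsilon r}4\,b+O(\varepsilon^2r).\tag{18}$$

The lateral part of the equation for $\delta p$ is
$$\xi'=x'\eta+O(\varepsilon^2r^2\|\delta s\|+\varepsilon^3r^3).$$
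The integral of $x'\eta_0$ is $O(\varepsilon^2r^4)$. In the integral of $x'(\eta-\eta_0)$, use (14) and integrate by parts. Up to $O(\varepsilon^2r|b|)+o(\varepsilon^2r^3)$, the result is $\varepsilon^2\int_0^\pi\sin2\tau\;u_0\,\delta z\,d\tau$. Now use (17) and $\int_0^\pi FF^\top d\tau=\frac\pi2\mathrm{Id}$ to obtain
$$\nu\xi_0=-\frac{\pi\varepsilon^2r^3}{400}\,(9\,\mathrm{Id}+12\mathbf J)\eta_0+O(\varepsilon^2r|b|)+o(\varepsilon^2r^3).\tag{19}$$

*Step 4: the contradiction.* Put $\Lambda=4\nu/(\pi\varepsilon r)$. By (18) and (19), $\Lambda$ is bounded. The inequality $|1+\nu|\ge1$ gives $\operatorname{Re}\Lambda\ge-o(1)|\Lambda|$. Equation (18) says that
$$(\Lambda+\gamma)\eta_0=H\xi_0+o(1).$$
Since $|\Lambda+\gamma|\ge\gamma/2$ eventually, $|\xi_0|$ stays away from zero.

Equation (18) also gives $|b|\le C(|\Lambda|+\varepsilon)$. Substituting this into (19) shows that $\Lambda=O(\varepsilon r^2)$, and hence $b=O(\varepsilon)=o(r^2)$. Along a subsequence,
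$$\frac{\Lambda}{\varepsilon r^2}\to\Lambda_0,\qquad\xi_0\to\xi_*\ne0,\qquad\eta_0\to\frac{H\xi_*}{\gamma},$$
with $\operatorname{Re}\Lambda_0\ge0$. The limit of (19) is
$$\Lambda_0\xi_*=-\frac1{100\gamma}(9\,\mathrm{Id}+12\mathbf J)H\,\xi_*.$$
The real matrix $(9\,\mathrm{Id}+12\mathbf J)H$ has trace $72$ and determinant $2700$. Both of its eigenvalues have positive real part, which contradicts $\operatorname{Re}\Lambda_0\ge0$. ∎

*Proof of Theorem 2.2.* Choose smooth functions as follows.

- $f(x)=\gamma x$ for $x\le-1$, and $f'(x)=-2x$ for large positive $x$. The only critical point of $f$ is $0$, and $f''(0)<0$.
- $\chi_0\ge0$ is supported in $[-1,1]$, and $\chi_0(0)>0$.
- $\Theta=0$ on $[0,1]$, $\Theta'>0$ on $(1,\infty)$, and $\Theta'=1$ for large arguments.

Put $c_0=f(x)-\chi_0(x)|\zeta|^2-\Theta(|\zeta|^2)$. This function tends to $-\infty$ at infinity. At a critical point, either $\zeta=0$ or $\chi_0(x)=0$, and the latter forces $\chi_0'(x)=0$. In both cases $f'(x)=\partial_xc_0=0$. So the origin is the only critical point, and it is a nondegenerate maximum.

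Let $\chi_1$ be smooth, equal to $1$ for $x\le-2$ and to $0$ for $x\ge-1$. Let $\chi_2$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $0<\rho<1$, define
$$c=c_0+\chi_1(x)\,\chi_2(|\zeta|/\rho)\,\big(c_\gamma(x,\zeta)-\gamma x\big).\tag{20}$$
On the support of the added term, $\partial_xc=\gamma+O(\rho^2)$. For a small fixed $\rho$, the field $c$ therefore satisfies Assumption 2.1. It equals $c_\gamma$ on the tube $x\le-2$, $|\zeta|\le\rho/2$.

Along the orbit of Proposition 3.1, $\alpha+\beta$ takes every real value. Given $t_0$, choose a point of the orbit with $\alpha+\beta=m\omega t_0+3\gamma$. This defines a solution of (4) in the field $c_\gamma$ with
$$x(t)=-3-U(t-t_0)+O(\varepsilon),\qquad\zeta(t)=O(\varepsilon^2r^2).\tag{21}$$
Its initial state lies in a bounded set independent of $r,\omega,t_0$. For small $r$, its sensor stays inside the tube. So it is also a solution in the field (20), which proves part 1.

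Under Proposition 3.2, nearby iterates of the return map converge geometrically to the fixed point. The return time and the increment of $x$ are smooth functions of the iterate. Their deviations from the values on the orbit are therefore summable, and the sums tend to zero with the initial deviation. All sufficiently close solutions thus keep their sensors in the tube and stay uniformly close to (21). This proves part 2. ∎

## IV. Sharpness of the Offset Conditions

Fix a smooth function $\Psi$ supported in $|p|<\frac12$, with $\|\nabla^3\Psi\|\le1$ and $\Psi(p)=b_0\,p\cdot e_1$ near $0$ for some $b_0>0$. Put
$$c_\pm^\rho(p)=-\tfrac12|p|^2\pm\rho^3\Psi(p/\rho).\tag{22}$$
For small $\rho$, both fields belong to $\mathcal F$, so they satisfy Assumption 2.1 and (6). Their sources are $\pm b_0\rho^2e_1$.

If $r\ge\rho$ and $|p|\le2b_0\rho^2\le\rho/2$, the sensor lies outside the support of the perturbation. The two fields then give the same measurement.

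*Proof of Theorem 2.3.* For part 1, apply Proposition B.1 with $\lambda=1/m$ and $k_0=1$. Its constant is uniform over $\mathcal F$. Since $\varepsilon\le r^3$ and $m$ is not an integer, its error term is $E=O(r^2)$.

For part 2, take any solution in the field $c_+^r$. If its ultimate error is at least $b_0r^2$, we are done. Otherwise it eventually stays within $b_0r^2$ of $b_0r^2e_1$. Its tail is then also a solution in the field $c_-^r$, and it stays at distance at least $b_0r^2$ from the source of that field. ∎

*Proof of Theorem 2.1.* Statement 1 clearly implies statement 2.

Suppose that (7) holds. Then $\varepsilon/r$ is bounded for large $\omega$, and $r$ and the quantity $\Gamma$ in (23) tend to zero. In Proposition B.1, we can make $E+r/\lambda$ arbitrarily small by first choosing $\lambda$ small and then $\omega$ large. The estimates (24) give all three parts of Definition A.1. This proves statement 1.

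Now assume statement 2. We prove the three conditions in (7) in turn.

*Condition (a).* Suppose $r/\varepsilon\to0$ along a sequence of frequencies tending to infinity. Take $c=-|p|^2/2$, and start from $p=e_2$, $R=\mathrm{Id}$, $y=c(e_2)\mathbf 1$. In Lemma B.1, the quantities $k$, $r$ and $\Gamma$ tend to zero. During the initial layer of that lemma, $p$ and $q$ move by $O(\varepsilon L)=o(1)$. Afterwards, as long as $|p|\le2$,
$$\Delta p=h\big[-\tfrac2m(p\cdot q)q+o(1)\big],\qquad\Delta q=o(h).$$
The limiting vector field is Lipschitz and vanishes at $(p,q)=(e_2,e_1)$. By the discrete Grönwall inequality, $p(t)\to e_2$ uniformly on every bounded time interval. This contradicts attractivity.

*Condition (b).* Suppose $r\ge\rho$ along such a sequence, for a small fixed $\rho>0$. For large $\omega$, attractivity in the field $c_+^\rho$ gives a solution that eventually has $e_p<b_0\rho^2$ and $e_y<1$. Its tail is also a solution in the field $c_-^\rho$. It starts in a bounded set independent of $\omega$, and it never comes within $b_0\rho^2$ of the source of $c_-^\rho$. This contradicts attractivity for that field.

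*Condition (c).* Suppose $m$ is an integer and $\omega r^{2m}\ge4\gamma^2$ along such a sequence, for some $\gamma\in(0,1)$. Repeat the construction (20) with two changes:

- Take $f=\gamma x$ on $[-7,-1]$ and $f'=-2x$ for all large $|x|$, still with the single nondegenerate critical point $0$.
- Take $\chi_1$ supported in $[-7,-1]$ and equal to $1$ on $[-6,-2]$.

The new field satisfies Assumption 2.1. For large $|p|$, it has $|\nabla c|\ge|p|$ and $V=O(|p|^2)$, so it also satisfies (6).

By (b), $r\to0$, and hence $U\to0$. Fix any $T_f$. For large $\omega$ in the sequence, the sensor of the solution (21) stays in the part $-6\le x\le-2$ of the tube until time $t_0+T_f$. So (21) is a solution in the new field on that interval, and $e_p(t_0+T_f)>2$. This contradicts attractivity. ∎

## V. Conclusion

The stability result of [1] extends from $r=\omega^{-1/2}$ to the range $\omega^{-1/2}\lesssim r\ll\omega^{-1/4}$, and no further. The upper limit comes from a resonance between dither and roll, which can carry the vehicle to infinity along a stable trajectory. A non-integer rational frequency ratio greater than $1$ removes this resonance and attains the optimal order $r^2$ with a fixed offset. We have not estimated the constants $r_0$ and $K$, and we have proved stability of the escape only for $m=2$ and large $\omega r^4$.

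## Appendix A. Definitions

The following restates the singular semi-global practical uniform asymptotic stability of $\{p^*\}\times\mathrm{SO}(3)$ from [1, Definition A.1].

**Definition A.1.** The loop with offset law $r(\omega)$ is *practically stable* if it has the three properties below. Each conclusion must hold for all $\omega>\omega^*$, all $t_0$, and all initial states with $e_p(t_0),e_y(t_0)<D_0$.

1. *Stability.* For every $D_1>0$ there are $D_0,\omega^*>0$ such that $e_p,e_y<D_1$ for $t\ge t_0$.
2. *Attractivity.* For all $D_0,D_1>0$ there are $T_f,\omega^*$ such that $e_p<D_1$ for $t\ge t_0+T_f$, and $e_y<D_1$ for $t\ge t_0+T_f/\omega$.
3. *Boundedness.* For every $D_0>0$ there are $D_1,\omega^*$ such that $e_p,e_y<D_1$ for $t\ge t_0$.

## Appendix B. Trajectory Estimates

When $r/\varepsilon$ is unbounded, so is the averaged steering gain, and the averaging theorem of [1] does not apply. We estimate the motion over one period directly. Let $T$ now be the least common period of $e^{i\tau}$ and $e^{im\tau}$. Put $\iota=1$ if $m$ is an integer and $\iota=0$ otherwise, and define
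$$h=\varepsilon^2T,\qquad k=\frac r{4\varepsilon},\qquad L=3\log\frac1\varepsilon,\qquad\Gamma=\varepsilon+r^2+\iota\,\frac{r^m}\varepsilon.\tag{23}$$

**Proposition B.1.** *Let Assumption 2.1 hold, and let $D,k_0>0$. There is $M$ with the following property. Suppose that $0<\lambda\le1/m$, $r\ge k_0\varepsilon$, and*
$$E+\frac r\lambda\le\frac1M,\qquad\text{where }E=\frac\Gamma\lambda+\frac{\sqrt\lambda\,\varepsilon}r.$$
*Then every solution with $e_p(t_0),e_y(t_0)\le D$ satisfies, for $t\ge t_0$,*
$$\begin{aligned}
e_p(t)&\le M\big[(e_p(t_0)+\varepsilon L)\,e^{-\lambda(t-t_0)/M}+E\big],\\
e_y(t)&\le M\big[e_y(t_0)\,e^{-\omega(t-t_0)/2}+r+\varepsilon\big].
\end{aligned}\tag{24}$$
*If $m$ is not an integer, one constant $M$ serves for all $c\in\mathcal F$.*

The proof rests on the following lemma.

**Lemma B.1.** *Let Assumption 2.1 hold, let $\mathcal K$ be a closed ball, and let $r\le1$ and $\varepsilon\le\frac12$. Suppose that $e_y(\tau_0)\le D$, $\tau_1\ge\tau_0+L$, and $p\in\mathcal K$ on $[\tau_0,\tau_1+T]$. Let $p_1,q_1$ be the values of $p,q$ at $\tau_1$, and put*
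$$g=\nabla c(p_1),\qquad g_\parallel=g\cdot q_1,\qquad g_\perp=g-g_\parallel q_1.$$
*Then the increments over $[\tau_1,\tau_1+T]$ satisfy*
$$\Delta p=h\Big[\frac2m\,g_\parallel q_1+O(r|g|+\Gamma)\Big],\qquad\Delta q=h\big[k\,g_\perp+O((k+1)\Gamma)\big].\tag{25}$$
*The constants depend only on $m$, $D$, the radius of $\mathcal K$, and bounds for the derivatives of $c$ in Assumption 2.1 on the unit neighborhood of $\mathcal K$.*

*Proof.* The filter is stable and $s-c(p_1)$ is bounded, so $z=O(1)$. Define the frozen quantities
$$u_0(\tau)=u(\tau_1)\cos(\tau-\tau_1)+w(\tau_1)\sin(\tau-\tau_1),$$
$$s_0=c(p_1+ru_0),\qquad\vartheta=m\tau-c(p_1).$$
The derivative of $R\exp(-\tau\hat e_1)$ is $O(\varepsilon|z|)$. So $p-p_1$, $q-q_1$, $u-u_0$ and $w-u_0'$ are $O(\varepsilon|\tau-\tau_1|)$ on $[\tau_0,\tau_1+T]$. Consequently
$$\begin{aligned}
s'&=\nabla c(p+ru)\cdot(2\varepsilon\cos\phi\;q+rw-\varepsilon rzq)\\
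&=s_0'+2\varepsilon g_\parallel\cos\vartheta+O\big(\varepsilon(r+\varepsilon)(1+|\tau-\tau_1|)\big).
\end{aligned}$$

Variation of constants for $y-s\mathbf 1$ gives
$$z(\tau)=\mathbf Ce^{(\tau-\tau_0)\mathbf A}(y-s\mathbf 1)(\tau_0)+\int_0^{\tau-\tau_0}l\,e^{-l}\,s'(\tau-l)\,dl.$$
Let $z_0$ be the periodic filter response to $s_0+\frac{2\varepsilon}mg_\parallel\sin\vartheta$. We have $(1+L)e^{-L}=O(\varepsilon^2)$ and $s_0'=O(r|g|+r^2)$. Hence, on $[\tau_1,\tau_1+T]$,
$$z=z_0+O(\varepsilon(r+\varepsilon)),\qquad z=O(r|g|+r^2+\varepsilon).\tag{26}$$
Integrals without limits below are taken over this interval.

*The heading.* By (26), $\Delta q=\varepsilon\int z_0u_0+O(\varepsilon^2(r+\varepsilon))$. Only frequency $1$ contributes to the integral. Since $m\ne1$ and $G_1=\frac12$,
$$\int z_0u_0=\frac12\int s_0u_0=\frac{Tr}4\big(g_\perp+O(r^2)\big).$$
Here we used that the quadratic Taylor term of $s_0$ has only frequencies $0$ and $2$. This proves the second formula in (25).

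*The position.* Put $\phi_0=m\tau-s_0$ and $I_1(\tau)=\int_{\tau_1}^\tau\cos\phi_0$. By (26), $q-q_1$ and $u-u_0$ are $O(\varepsilon(r|g|+r^2+\varepsilon))$. Also $s-s_0=O(\varepsilon)$, so $p-p_1=2\varepsilon I_1q_1+O(\varepsilon^2)$. Therefore
$$s-s_0=2\varepsilon I_1\,q_1\cdot\nabla c(p_1+ru_0)+O(\varepsilon^2+\varepsilon r^2).$$
Expanding $\cos\phi$ about $\phi_0$, we obtain
$$\Delta p=\big(2\varepsilon I_1(\tau_1+T)+4\varepsilon^2I_2\big)q_1+O\big(\varepsilon^2(r|g|+r^2+\varepsilon)\big),$$
$$I_2=\int I_1\sin\phi_0\;q_1\cdot\nabla c(p_1+ru_0).$$

The number $I_1(\tau_1+T)$ is the real part of $\int e^{im\tau}e^{-is_0}$. If $m$ is not an integer, it vanishes because $s_0$ is $2\pi$-periodic. If $m$ is an integer, it is $O(r^m)$, because the Taylor polynomial of $e^{-is_0}$ of degree $m-1$ in $r$ has frequencies at most $m-1$.

Finally, regard $I_2$ as a $C^2$ function of $r$, with the state at $\tau_1$ fixed. At $r=0$, we have $I_1=(\sin\vartheta-\sin\vartheta(\tau_1))/m$, so $I_2=Tg_\parallel/(2m)$. The $r$-derivative of the integrand at $r=0$ contains only the frequencies $1$, $m$, $m\pm1$ and $2m\pm1$. None is zero, so its integral vanishes. Thus $I_2=Tg_\parallel/(2m)+O(r^2)$, which proves the first formula in (25). ∎

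*Proof of Proposition B.1.* Let $V_{\max}$ be the maximum of $V$ on $\{e_p\le D+1\}$. Let $\mathcal K$ be a ball centered at $p^*$ that contains the unit neighborhood of $\{V\le3V_{\max}+1\}$. By Assumption 2.1, the functions $V$, $|\nabla c|^2$ and $e_p^2$ are comparable on $\mathcal K$.

Below, $C$ and $C_1$ denote constants independent of $\varepsilon$, $r$ and $\lambda$. Taking $M$ large makes $\varepsilon L$, $\Gamma$, $E$ and $r/\lambda$ as small as we need.

Sample the solution at the times $\tau_0+L+jT$ for $j\ge0$, where $\tau_0=\omega t_0$. The position moves by at most $2\varepsilon L$ before the first sample, and by at most $2\varepsilon T$ between samples. Define
$$W=V-\frac\lambda k\,\nabla c(p)\cdot q.$$
Since $|\nabla c|^2\le CV$ on $\mathcal K$,
$$\tfrac12V-C\lambda^2/k^2\le W\le\tfrac32V+C\lambda^2/k^2.\tag{27}$$

While the solution stays in $\mathcal K$, apply (25). Using $k\ge k_0/4$ and $h\le T\Gamma^2$, we get
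$$\Delta V\le h\Big[-\frac2mg_\parallel^2+C(r|g|^2+\Gamma|g|+\Gamma^2)\Big],$$
$$\Delta(\nabla c\cdot q)\ge hk\big(|g_\perp|^2-C\Gamma|g|\big)-Ch\big(|g_\parallel|+r|g|+\Gamma\big).$$
Since $r/k\le4\Gamma$, these combine to give
$$\frac{\Delta W}h\le-\frac2mg_\parallel^2-\lambda|g_\perp|^2+C\Big(r|g|^2+\Gamma|g|+\Gamma^2+\frac\lambda k(|g_\parallel|+\Gamma)\Big).$$

We now use the three bounds
$$\frac{C\lambda}k|g_\parallel|\le\frac{g_\parallel^2}m+\frac{C'\lambda^2}{k^2},\qquad C\Gamma|g|\le\frac\lambda4|g|^2+\frac{C'\Gamma^2}\lambda,\qquad Cr\le\frac\lambda4.$$
Together with $\lambda\le1/m$, $V\le C|g|^2$ and (27), they yield
$$\frac{\Delta W}h\le-\frac\lambda2|g|^2+C\lambda E^2\le-\frac\lambda{C_1}W+C\lambda E^2.$$
Iterating and using (27) again, we find that the sampled values of $V$ satisfy
$$V_j\le3e^{-\lambda jh/C_1}V_0+CE^2.$$

For large $M$, we have $V_0\le V_{\max}$ and $CE^2\le1$. By induction the solution never leaves $\mathcal K$, so the estimate holds for every $j$. Taking square roots, and adding the displacements in the initial layer and between samples, proves the first inequality in (24).

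The second inequality follows from
$$(y-c(p)\mathbf 1)'=\mathbf A\,(y-c(p)\mathbf 1)+O(r+\varepsilon).$$
For non-integer $m$, only derivatives of $c$ of orders one to three were used. Their bounds, the radius of $\mathcal K$ and the comparison constants are uniform over $\mathcal F$. ∎
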